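# A SHORT PROOF OF THE ABSOLUTE P-OPTIMALITY OF MAXMEAN\*

Claude

*Autonomous unpublished manuscript*

## Abstract

Let ψ be a finite set of Boolean relations which is closed under renaming, and suppose that maximum ψ-satisfiability is NP-equivalent. A theorem of Lieberherr and Vavasis says that it is then NP-complete, under Turing reductions, to decide whether the all-zero assignment can be improved. The same holds for the bound guaranteed by algorithm MAXMEAN\*.

We prove this by one explicit reduction from ONE-IN-THREE SAT, built from a four-term identity and a sum of squares. No reduction from search to decision is needed. For ψ closed under renaming, the proof gives many-one completeness as soon as one relation depends on two or more arguments. If no relation does, the maximization problem is polynomial.

## 1. Introduction

In the maximum ψ-satisfiability problem we are given constraints formed from a fixed finite set ψ of relations, and we want to satisfy as many as possible. MAX CUT and the maximization versions of SET SPLITTING (with sets of bounded size) and ONE-IN-THREE SAT are examples.

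Algorithm MAXMEAN\* of [Lieberherr (1982)] attains on every formula $S$ an efficiently computable bound $\operatorname{maxmean}(S)$. The main new theorem of [Lieberherr/Vavasis (1982)], their Theorem 3.1 with its Corollary 3.3, says that deciding whether this bound can be exceeded is NP-complete under Turing reductions. It assumes that ψ is closed under renaming and that the maximization problem is NP-equivalent. This is the theorem we reprove.

That paper is an extended abstract without proofs. We know of no published complete proof, so we compare with the route it outlines. There, a test for the existence of a better assignment is first turned into an algorithm which finds one. Repeated improvement and renaming then lead to an optimum. The first step needs care: the usual self-reduction substitutes constants for variables, and the result need not be a ψ-formula.

The present proof has no self-reduction and no iteration. It has two steps.

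1. A single gadget expresses both $|u-v|$ and $-|u-v|$, up to scale and shift, from the renamings of any relation which depends on at least two arguments.
2. An explicit sum of such terms vanishes at the all-zero assignment, and is positive somewhere iff a given instance of ONE-IN-THREE SAT is solvable.

Several ingredients have precedents. Gadgets with auxiliary variables underlie the classification of maximum satisfiability problems in [Creignou (1995)] and [Khanna et al. (2001)]. The latter obtains $u\ne v$ from more general sets of relations, through several lemmas and a case analysis. Constraints are treated as polynomials with weights of either sign in [Jansen/Włodarczyk (2020)]. Summing over all renamings to get a constant is folklore.

Planting a known solution which can be beaten only by solving a hard problem goes back at least to [Papadimitriou/Steiglitz (1977)], and [Murty/Kabadi (1987)] do it with sums of squares. The hardness of cut problems with weights of both signs is also well known, see [McCormick/Rao/Rinaldi (2003)]. Our contribution is the uniform gadget of step 1 and the short proof to which it leads.

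## 2. Generalized Satisfiability and MAXMEAN\*

This section fixes the notation and recalls the known facts about MAXMEAN\*, with proofs for completeness.

A relation of rank $r$ is a subset of $\{0,1\}^r$, which we identify with its indicator function. Throughout, ψ is a fixed finite set of relations. A *clause* applies a relation of ψ to distinct variables, without negations or constants. A *ψ-formula* $S$ is a sequence of clauses, in which repetitions are allowed. We write $|S|$ for the number of clauses, $S(x)$ for the number satisfied by the assignment $x$, and $\operatorname{opt}(S)=\max_x S(x)$.

To *rename* a variable $u$ is to replace it by $1-u$. The set ψ is *closed under renaming* if, for each $R\in\psi$ of rank $r$ and each $s\in\{0,1\}^r$, the relation $t\mapsto R(t\oplus s)$ is in ψ. Renaming variables then takes ψ-formulas to ψ-formulas.

Suppose $S$ has $n$ variables. Let $\operatorname{mean}_k(S)$ be the average of $S(x)$ over the assignments with exactly $k$ ones, and put

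$$\operatorname{maxmean}(S)=\max_{0\le k\le n}\operatorname{mean}_k(S).$$

We set $\operatorname{mean}_k=\operatorname{mean}_0$ for $k<0$ and $\operatorname{mean}_k=\operatorname{mean}_n$ for $k>n$. The same notation applies after constants have been substituted, with $n$ the number of unset variables.

These averages are computable in polynomial time, clause by clause. Indeed, for $0\le k\le n$, a prescribed pattern with $i$ ones appears on $j$ given variables with probability $\binom{n-j}{k-i}\big/\binom nk$.

One pass of MAXMEAN\* works on a copy of $S$ as follows.

```
choose k with mean_k(S) = maxmean(S);
for each variable u do
    if mean_{k-1}(S_{u=1}) > mean_k(S_{u=0})
    then set u to 1;  S := S_{u=1};  k := k-1
    else set u to 0;  S := S_{u=0}
```

After a pass, the algorithm renames the variables that were set to 1 and starts again. It stops when a pass brings no gain, and returns the best assignment found, expressed in the original variables.

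**Theorem 2.1** [Lieberherr (1982)]

MAXMEAN\* runs in polynomial time and satisfies at least $\operatorname{maxmean}(S)$ clauses of $S$.

*Proof.* This is the method of conditional expectations. For every integer $k$,

$$\operatorname{mean}_k(S)\le\max\{\operatorname{mean}_{k-1}(S_{u=1}),\ \operatorname{mean}_k(S_{u=0})\}.$$

For $0<k<n$ the left side is a weighted average of the two terms. It equals the first term for $k\ge n$ and the second for $k\le0$. So the current mean never drops during a pass, and at the end it is the number of satisfied clauses. Thus the first pass already attains the bound, and there are at most $|S|+1$ passes. ∎

The older, *relative* P-optimality of MAXMEAN\* concerns the constant $\tau_\psi=\inf_S \operatorname{opt}(S)/|S|$, taken over nonempty formulas. It is not used in Section 3. The argument below is the symmetrization and padding method of [Lieberherr (1982)] and [Lieberherr/Specker (2012)].

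**Theorem 2.2** [Lieberherr (1982)]

MAXMEAN\* satisfies at least $\tau_\psi|S|$ clauses. If ψ-satisfiability is NP-complete and $\tau'$ is rational with $\tau_\psi<\tau'\le1$, then the set of ψ-formulas with $\operatorname{opt}(S)\ge\tau'|S|$ is NP-complete.

*Proof.* Concatenate the $n!$ formulas obtained by permuting the variables of $S$. An assignment with $k$ ones satisfies $n!\operatorname{mean}_k(S)$ of these $n!\,|S|$ clauses. Hence $\operatorname{maxmean}(S)\ge\tau_\psi|S|$, and Theorem 2.1 applies.

The set in question is in NP. Write $\tau'=p/q$ and $e(S)=q\operatorname{opt}(S)-p|S|$, and fix a formula $T$ with $e(T)=-d<0$. Take $d$ copies of $S$ and $(q-p)|S|$ copies of $T$, all on disjoint variables. Since $e$ is additive over such copies, their concatenation has $e=dq(\operatorname{opt}(S)-|S|)$. This is nonnegative iff $S$ is satisfiable. ∎

## 3. Absolute P-optimality by a Direct Reduction

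We consider two questions about a ψ-formula $S$, where $\mathbf 0$ denotes the all-zero assignment.

1. IMPROVE(ψ): is $\operatorname{opt}(S)>S(\mathbf 0)$?
2. ABOVE-MEAN(ψ): is $\operatorname{opt}(S)>\operatorname{maxmean}(S)$?

Both are in NP. Following [Lieberherr/Vavasis (1982)], MAXMEAN\* is *absolute P-optimal* with respect to maxmean if it attains this bound in polynomial time and ABOVE-MEAN(ψ) is NP-complete under Turing reductions.

The only outside result we use is the NP-completeness of ONE-IN-THREE SAT without negations ([Schaefer (1978)]; [Garey/Johnson (1979)], problem LO4). This problem asks, for a list of triples of variables, whether some assignment puts exactly one 1 in each triple.

**Theorem 3.1**

Let ψ be a finite set of relations closed under renaming.

(a) If some relation of ψ depends on at least two arguments, then IMPROVE(ψ) is NP-complete under many-one reductions.

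(b) If maximum ψ-satisfiability is NP-equivalent, then IMPROVE(ψ) is NP-complete under Turing reductions.

Part (b) is the statement of Lieberherr and Vavasis. The gadget for (a) is the following.

**Lemma 3.2**

Under the hypotheses of (a), there are ψ-formulas $G_+$, $G_-$ in two variables $u,v$ and auxiliary variables $Y$, and constants $K_+$, $K_-$ and $\delta>0$, such that

$$\max_Y G_\pm(u,v,Y)=K_\pm\pm\delta\,|u-v|\qquad(u,v\in\{0,1\}).$$

For $u=v=0$ the maximum is attained at $Y=\mathbf 0$.

*Proof.* Let $R\in\psi$ depend on at least two arguments, and list one of them first. Put

$$D(y)=R(1,y)-R(0,y).$$

The function $D$ is not identically $0$. Nor is it identically $1$ or $-1$, for then $R(u,y)$ would be $u$ or $1-u$. So $\delta=\max D-\min D$ is positive.

Let $Y=(y,y')$ consist of two disjoint tuples of new variables. Since $R(u,y)=R(0,y)+uD(y)$, we have

$$R(u,y)-R(v,y)-R(u,y')+R(v,y')=(u-v)\bigl(D(y)-D(y')\bigr).\tag{1}$$

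The maximum of the right side over $Y$ is $\delta|u-v|$.

The sum $\sum_s R(t\oplus s)$ over all $s$ does not depend on $t$. Hence $-R(t)$ differs by a constant from $\sum_{s\ne\mathbf 0}R(t\oplus s)$, which is a sum of clauses. Making this replacement in the two negative terms of (1) gives $G_+$. Renaming $v$ in $G_+$ gives $G_-$, because $|u-(1-v)|=1-|u-v|$.

Finally, in each of the two formulas, rename auxiliary variables so that a maximizer for $u=v=0$ becomes $\mathbf 0$. This changes none of the maxima. ∎

*Proof of Theorem 3.1.* (a) Given an instance of ONE-IN-THREE SAT, add two new variables $z,w$ and put

$$\Phi=(z-w)^2-\sum_{\text{triples }(a,b,c)}(a+b+c-z-2w)^2 .$$

Clearly $\Phi(\mathbf 0)=0$. Moreover $\Phi>0$ iff $z\ne w$ and every square in the sum vanishes. For $(z,w)=(1,0)$ this says that each triple has exactly one 1. For $(z,w)=(0,1)$ it says the same of the complementary assignment. So Φ takes a positive value iff the instance is solvable.

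If $\sum_i\lambda_i=0$, then expanding both sides shows that

$$\Bigl(\sum_i\lambda_iu_i\Bigr)^2=-\sum_{i<j}\lambda_i\lambda_j(u_i-u_j)^2 .$$

Apply this with $\lambda=(1,1,1,-1,-2)$, and note that $(u-v)^2=|u-v|$ on bits. This writes Φ as a sum of terms $\pm|u-v|$: fourteen for each triple, counting repetitions, and one more.

Replace each term by a copy of the corresponding $G_\pm$ with its own auxiliary variables, and let $S$ be the concatenation. Write $x$ for the variables of Φ, $Y$ for all auxiliary variables, and $K$ for the sum of the constants $K_\pm$ of the copies. By Lemma 3.2,

$$\max_Y S(x,Y)=K+\delta\,\Phi(x)\qquad\text{and}\qquad S(\mathbf 0)=K .$$

Thus $\operatorname{opt}(S)>S(\mathbf 0)$ iff the instance is solvable. The construction takes polynomial time.

(b) By (a), we may assume that each relation depends on at most one argument. Then every $S(x)$ is an affine function of $x$, and can be maximized one variable at a time. NP-equivalence now forces P = NP, in which case every set in NP is complete under Turing reductions. ∎

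The idea of passing from the all-zero assignment to maxmean is due to Lieberherr and Vavasis. We carry it out by a many-one reduction.

**Corollary 3.3**

Let ψ be a finite set of relations closed under renaming.

(a) If some relation of ψ depends on at least two arguments, then ABOVE-MEAN(ψ) is NP-complete under many-one reductions.

(b) If maximum ψ-satisfiability is NP-equivalent, then MAXMEAN\* is absolute P-optimal with respect to maxmean.

*Proof.* (a) We reduce from IMPROVE(ψ). We always have $\operatorname{maxmean}(S)\ge\operatorname{mean}_0(S)=S(\mathbf 0)$. If equality holds, the two questions about $S$ coincide, and we output $S$. If not, some assignment beats $\mathbf 0$, and we output a fixed yes-instance $S_0$ of ABOVE-MEAN(ψ).

For $S_0$ take two renamings of a nonconstant relation, on disjoint variables, the first false on all zeros and the second false on all ones. Then $\operatorname{opt}(S_0)=2$. For any $k$, place $k$ ones by filling the second clause first. One of the two clauses fails, so $\operatorname{mean}_k(S_0)<2$.

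(b) Theorem 2.1 gives the algorithmic half. Completeness follows from (a) if its hypothesis holds. Otherwise P = NP as in the proof of Theorem 3.1(b), and completeness is automatic. ∎

## Conclusion

For ψ closed under renaming, the absolute P-optimality of MAXMEAN\* comes down to identity (1) and the quadratic form Φ. The proof also shows where the hardness begins: one relation depending on two arguments suffices, and without such a relation an optimal assignment is easy to find.

Closure under renaming cannot simply be dropped from Theorem 3.1 unless P = NP. MAX CUT is NP-equivalent, yet its all-zero assignment can be improved exactly when the graph has an edge.
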